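# REACHING A WALRAS EQUILIBRIUM BY BILATERAL TRADING AS HOLDINGS TURN OVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who buy and sell in pairs, one good at a time and to mutual advantage, come to agree on prices. The outcome depends on who meets whom and who bargains better, and in general it is not Walrasian. We show that this changes when a small fraction $\eta$ of the holdings is consumed in each period and replaced from endowments. Preferences are assumed smooth and strongly convex, and each period's trading must close the gaps between the traders' price thresholds down to a tolerance $\delta$. If some agent can do without some good, sales must also be made at nearly the best bid. Then, whatever the order and terms of the trades, the holdings follow a single differential equation after a short initial phase, with an error of order $\eta+\delta$ over any fixed multiple of $1/\eta$ periods. Its rest points are exactly the Walras allocations.

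If the utility functions are concave in quantities and convex in their logarithms, or if preferences are homothetic and endowments proportional, the holdings after $t$ periods lie within $C(\exp(-\eta t/2)+\eta+\delta)$ of the unique Walras allocation. With Cobb-Douglas preferences no consumption is needed: it is enough to bring the endowments to market in many small installments. Examples show that the exponent is sharp, that the best-bid requirement cannot be dropped, and that in other economies the equation can cycle.

## 1. Introduction

Can agents who only buy from and sell to each other, in pairs and for immediate gain, arrive at the allocation that Walras predicts? No auctioneer would be present, nobody would take prices as given, and each deal would reflect whatever bargaining strength its two parties happen to have.

The established answer, going back to Uzawa [22], Hahn and Negishi [12] and Feldman [9], is that trading out of equilibrium leads to a Pareto optimum, but not usually to that one. Deride, Jofré and Rockafellar [8] gave this answer an especially elementary form. Each of their agents has a money price threshold for each good, and two agents whose thresholds differ can make a sale. They prove that such sales converge to an *equilibrium of prices and holdings*, at which nobody wants to trade further. In one of their Cobb-Douglas experiments the resulting prices are about a tenth of the Walras prices. They conclude that Walras prices lack support from ordinary buying and selling.

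Those authors also remark that holdings are disturbed by consumption and production, after which trading must resume. They analyze a single episode of trading. Here we analyze the whole succession, and the conclusion is reversed. In each period, let every agent consume a fraction $\eta$ of its holdings and receive the same fraction of its endowment. The gains from trade opened by this disturbance are of order $\eta^2$, at least when all agents hold all goods, and bargaining only decides how those gains are divided. The disturbance itself changes each agent's wealth by an amount of order $\eta$, in a direction fixed by the prevailing prices. Over $1/\eta$ periods the second effect is substantial and the first is negligible.

We work with the preferences of [8] and with any finite number of agents. There are two alternative trading rules. When every good is essential to every agent, the terms of trade are unrestricted, and one round of bilateral meetings on a connected network for each good suffices in each period. Otherwise sales continue until opportunities are nearly exhausted, and none is made appreciably below the best bid. Under either rule we prove the following.

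- As turnover and trading tolerance become small, the holdings follow a differential equation in which neither the network, the order of meetings nor bargaining power appears (Theorem 3).
- If turnover and tolerance tend to zero while cumulative turnover is infinite, the only possible limits are Walras allocations. With two agents, the set of Walras allocations is always approached (Theorem 4).
- Under a substitution condition on utility, or with homothetic preferences and proportional endowments, convergence to the Walras allocation is global, with an exponent that does not depend on the economy (Theorem 5). When all goods are essential, gross substitutability gives local convergence (Theorem 6).

In particular, in the experiment of [8] just mentioned, the very same buying and selling yields the Walras prices to any desired accuracy if the endowments arrive in enough installments and the price premiums are small enough.

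Other routes to Walras equilibrium ask more of the agents or of the market. Gale [11] has pairwise bargaining, but among a continuum of agents who play an equilibrium of a dynamic game. Yildiz [23], Dávila and Eeckhout [6] and Penta [18] have finitely many agents, who likewise play an equilibrium, under specific protocols for offering prices. The agents of Crockett, Spear and Sunder [5] repeat the entire exchange and use earlier outcomes to restrict what they will accept. Cole, Fleischer and Rastogi [4] study an ongoing market with posted prices and a rule for updating them. Proportional response converges in exchange economies with linear utilities (Brânzei, Devanur and Rabani [2]) and with gross substitutes (Cheung, Cole and Tao [3]), but it divides each good among all bidders by a formula. Most recently, Finster, Goldberg, Lock and Tullii [10] obtain approximately competitive prices from bilateral offers with quasilinear utility, and Tourky and Yannelis [21] obtain them very generally from a statistical auctioneer. In both, prices adjust before trade is concluded. As far as we know, Walras allocations have not previously been derived from myopic trades, executed on the spot, whose surplus may be divided arbitrarily.

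Several ingredients have antecedents. The description of the rest points is close to Silvestre's static theorem [20] that an efficient allocation is Walrasian if nobody wishes to trade less. The limiting equation moves along the Pareto set in response to budget imbalances, as in the approach of Negishi [17] and the welfare adjustment process of Mantel [15]. Jofré, Rockafellar and Wets [14] study how an equilibrium evolves under inflows and outflows of goods when each readjustment is Walrasian. Here that property is a conclusion. Comparing small steps with a differential equation is a standard method; see [1].

Section 2 sets up the model and a measure of the gains from trade left in an allocation. Section 3 describes the trading and what it guarantees to each agent. Section 4 derives the limiting equation, and Section 5 proves convergence. Section 6 gives examples that mark the limits of the results.

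## 2. Price thresholds and remaining surplus

There are agents $i=1,\dots,m$, with $m\ge2$, and goods $j=0,1,\dots,n$, with good $0$ being money. Agent $i$ has a set $J_i$ of *essential* goods, containing $0$, and admissible holdings
$$X_i=\{x_i\in\mathbb R^{n+1}_+\mid x_{ij}>0\text{ for }j\in J_i\}.$$

**Utility assumptions.** *The function $u_i$ is concave and twice continuously differentiable on $X_i$. Its gradient has positive components, its hessian is negative definite on the subspace orthogonal to the gradient, and its upper level sets are closed in $\mathbb R^{n+1}$.*

These are the assumptions of [8]. Replacing $u_i$ by $-\exp(-u_i)$ preserves the preferences and makes the hessian negative definite on the whole space. We assume this stronger property from now on.

Agent $i$ has an endowment $e_i\in X_i$, and the total supply $s=\sum_ie_i$ has positive components. All activity will take place in the compact convex set
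$$K=\Big\{x=(x_1,\dots,x_m)\ \Big|\ x_i\in X_i,\ \ \sum\nolimits_ix_i=s,\ \ u_i(x_i)\ge u_i(e_i)\Big\}.$$
Write $u(x)=(u_1(x_1),\dots,u_m(x_m))$, and let $|\cdot|$ be the Euclidean norm. The letters $c,C$ denote positive constants that depend only on the utility functions and endowments. They may change from line to line unless they are numbered.

The marginal utility of money and the *price thresholds* of agent $i$ are
$$\lambda_i(x_i)=\frac{\partial u_i}{\partial x_{i0}}(x_i),\qquad p_{ij}(x_i)=\frac1{\lambda_i(x_i)}\frac{\partial u_i}{\partial x_{ij}}(x_i).$$
The thresholds form a vector $p_i(x_i)$ with $p_{i0}=1$. Define the *best bids* and the *price gap* by
$$P_j(x)=\max_ip_{ij}(x_i),\qquad \Delta(x)=\max\{P_j(x)-p_{ij}(x_i)\mid x_{ij}>0\}.\tag{2.1}$$
The function $\Delta$ is lower semicontinuous, so $M=\{x\in K\mid\Delta(x)=0\}$ is compact. By the first-order conditions, $x\in M$ means that each $x_i$ is optimal among the holdings of equal value at the prices $P(x)$. Thus $M$ consists of the equilibria of prices and holdings in $K$, as in [8, Theorem 1].

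Such an equilibrium need not respect the budgets given by the endowments. The imbalance of agent $i$, in units of utility, is
$$F_i(x)=\lambda_i(x_i)\,P(x)\cdot(e_i-x_i),\qquad\text{with}\quad\sum\nolimits_i\frac{F_i(x)}{\lambda_i(x_i)}=0.\tag{2.2}$$
*The Walras allocations are exactly the points of $M$ at which $F=(F_1,\dots,F_m)$ vanishes.*

On $K$, the functions $u_i,\lambda_i,1/\lambda_i,p_{ij},P,F$ are Lipschitz. Taylor's formula gives, for $x,y\in K$,
$$-C|y_i-x_i|^2\le\frac{u_i(y_i)-u_i(x_i)}{\lambda_i(x_i)}-p_i(x_i)\cdot(y_i-x_i)\le-c|y_i-x_i|^2.\tag{2.3}$$
Let
$$G(x,y)=\sum\nolimits_i\frac{u_i(y_i)-u_i(x_i)}{\lambda_i(x_i)}$$
be the total gain, valued in money, of passing from $x$ to $y$. Since supplies are conserved,
$$\begin{aligned}G(x,y)&\le\sum\nolimits_ip_i(x_i)\cdot(y_i-x_i)-c|y-x|^2\\&=-\sum\nolimits_{i,j}[P_j(x)-p_{ij}(x_i)](y_{ij}-x_{ij})-c|y-x|^2.\end{aligned}\tag{2.4}$$
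The terms with $x_{ij}=0$ contribute nothing positive, and therefore
$$G(x,y)\le C\Delta(x)|y-x|-c|y-x|^2.\tag{2.5}$$

We measure the gains from trade that remain at $x\in K$ by the *surplus*
$$D(x)=\max_{y\in K}\ \min_i\ [u_i(y_i)-u_i(x_i)]\ \ge0,\tag{2.6}$$
a relative of Debreu's coefficient of resource utilization [7].

**Theorem 1** (surplus and distance from equilibrium).

(a) *For $z,z'\in M$,*
$$c|z-z'|^2\le-G(z,z')\le C|z-z'|^2,\qquad|z-z'|\le C|u(z)-u(z')|.$$

(b) *The maximum in (2.6) is attained at a unique point $\hat x$. It lies in $M$, satisfies $u_i(\hat x_i)=u_i(x_i)+D(x)$ for all $i$, and*
$$c|x-\hat x|^2\le D(x)\le C\Delta(x)^2.$$

(c) *Let $\theta_i(x)$ be the weights proportional to $1/\lambda_i(\hat x_i)$ with sum $1$. Then $\theta_i(x)\ge c$, $\ \sum_i\theta_i(x)F_i(\hat x)=0$, and*
$$D(y)\le D(x)-\sum\nolimits_i\theta_i(x)\,[u_i(y_i)-u_i(x_i)]\qquad\text{for all }x,y\in K.\tag{2.7}$$

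**Proof.** By (2.5), both $-G(z,z')$ and $-G(z',z)$ are at least $c|z-z'|^2$. Their sum is
$$\sum\nolimits_i\Big[\frac1{\lambda_i(z_i')}-\frac1{\lambda_i(z_i)}\Big][u_i(z_i')-u_i(z_i)]\le C|z-z'|\,|u(z)-u(z')|.$$
This yields (a).

At a maximizer $\hat x$ in (2.6) no agent can gain more than $D(x)$, since that agent could give a little money to all the others and raise the minimum. If $\Delta(\hat x)>0$, a small sale at a price between two thresholds would produce a maximizer at which two agents do gain more. Hence $\hat x\in M$ and all gains equal $D(x)$. Uniqueness follows from (a). Applied to the pair $(\hat x,x)$, inequality (2.5) gives $c|x-\hat x|^2\le D(x)$. Applied to $(x,\hat x)$, it gives $cD(x)\le G(x,\hat x)\le C\Delta(x)^2$.

In (c), the identity is (2.2) at $\hat x$, and (2.7) restates $G(\hat x,\hat y)\le0$. ∎

In particular $D$ is Lipschitz by (2.7), and then so is $x\mapsto\hat x$ by (a) and (b).

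## 3. Bilateral trading while holdings turn over

Time runs in periods $t=0,1,\dots$, starting from any $x^0\in K$, such as $x^0=e$. Period $t$ has a *turnover rate* $\eta_t\in(0,1]$ and a *tolerance* $\delta_t\in[0,1]$. Agent $i$ first consumes $\eta_tx_i^t$ and receives $\eta_te_i$, so that the holdings become
$$y^t=(1-\eta_t)x^t+\eta_te\in K.\tag{3.1}$$
One can also think of the net trades $x^t-e$ as standing contracts, a fraction of which expire. A *session* of trading then leads from $y^t$ to $x^{t+1}$.

Call a reallocation *voluntary* if it lowers nobody's utility. All sessions are assumed to follow the first of the two rules below, or all to follow the second.

**Trading rule A** (free bargaining). *Every good is essential to every agent. A meeting of agents $i,k$ about a good $j\ne0$ is a voluntary exchange between them of that good for money, possibly zero, after which $|p_{ij}-p_{kj}|\le\delta_t$. A session is a finite sequence of voluntary reallocations that ends with a run of meetings. For each $j\ne0$, the pairs who meet about $j$ in that run connect all the agents.*

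A session may thus consist of just $n(m-1)$ meetings, and need not end in general agreement on prices. Either party to a meeting may take the whole gain. The scheme of [8], run until no trade is available at price premiums of at most $\delta_t/2$, also qualifies, since meetings with zero exchange can be appended to it.

**Trading rule B** (selling at the best bid). *Only money need be essential. A session is a finite sequence of voluntary sales, each of one good $j$ by one agent to another, at a price of at least $P_j-\delta_t$. Here $P_j$ is the best bid just before the sale. The session ends with $\Delta(x^{t+1})\le\delta_t$.*

Nothing else is assumed. Partners, order and terms may be random, or chosen by someone who knows the whole economy and wishes to favor a particular agent.

**Completing a session.** When $\delta_t>0$, both rules can always be met. As long as some holder of a good $j$ has a threshold more than $\delta_t$ below $P_j$, let that holder sell to a best bidder at the price $P_j-\delta_t/2$, in the largest amount that both want. Since second derivatives are bounded on $K$, there is $\xi_0>0$, depending on $\delta_t$, such that the marginal gains of both parties stay above a positive constant over the first $\xi_0$ units. A sale of $\xi$ units therefore brings a gain at least proportional to $\min\{\xi,\xi_0\}$, and it exhausts the seller's stock if $\xi<\xi_0$. If the sales never ended, their amounts would be summable and the thresholds would converge. Eventually each sale would pass an entire stock to an agent with a strictly higher limiting threshold, which can happen only finitely often. The same argument for one pair and one good completes a meeting.

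From now on, put
$$\varepsilon_t=\eta_t+\delta_t+\Delta(x^t).$$

**Theorem 2** (lasting agreement on prices, and a guarantee for each agent). *Under either rule there is $\rho\in(0,1)$, depending only on the utility functions and endowments, such that*
$$\Delta(x^t)\le C\Big[\rho^t\Delta(x^0)+\sum\nolimits_{\nu<t}\rho^{t-1-\nu}(\eta_\nu+\delta_\nu)\Big].\tag{3.2}$$
*Moreover, for every agent $i$,*
$$u_i(x_i^{t+1})-u_i(x_i^t)\ge\eta_t\,[F_i(x^t)-C\varepsilon_t].\tag{3.3}$$

**Proof.** Fix a period and write $x,\eta,\delta,\varepsilon$ for $x^t,\eta_t,\delta_t,\varepsilon_t$.

*Rule A.* All holdings are positive, so every threshold at $x$ is within $\Delta(x)$ of the best bid. By (2.3),
$$u_i(y_i^t)-u_i(x_i)\ge\eta\,[F_i(x)-C(\Delta(x)+\eta)].\tag{3.4}$$
The session lowers no utility, so (3.3) follows.

All agents have the same thresholds at $\hat x$. Together with Theorem 1(b), this shows that $\Delta(x)$, $|x-\hat x|$ and $\sqrt{D(x)}$ are bounded by constant multiples of each other. We may therefore replace $F_i(x)$ by $F_i(\hat x)$ in (3.4). Theorem 1(c) then gives $D(y^t)\le D(x)+C\eta(\sqrt{D(x)}+\eta)$. Let $y$ be the allocation at which the final run of meetings begins. Voluntary reallocations do not raise $D$, by (2.7), so
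$$\sqrt{D(y)}\le\sqrt{D(x)}+C\eta.\tag{3.5}$$

Let $g=\sum_i[u_i(x_i^{t+1})-u_i(y_i)]$ be the total gain in the run. We claim that, however long the run is,
$$\Delta(y)\le C(\sqrt g+\delta).\tag{3.6}$$
The *type* of a meeting consists of its pair of agents and its good. List the types in the order of their first occurrence; there are at most $nm^2$. Let $\gamma_l$ be the largest of the gaps $|p_{ij}(y_i)-p_{kj}(y_k)|$ over the first $l$ types, with $\gamma_0=0$. Let $a$ and $b$ be the allocations just before and after the first meeting of type $l+1$.

Only the first $l$ types are used between $y$ and $a$. For each good $j$, they form a graph on the agents. Within each component of this graph the total of good $j$ is conserved, and the thresholds for $j$ at $y$ differ by at most $m\gamma_l$. Total money is also conserved. Hence $\sum_ip_i(y_i)\cdot(a_i-y_i)\le C\gamma_l|a-y|$. Since $G(y,a)\ge0$, (2.4) yields $|a-y|\le C\gamma_l$.

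At $b$, the two agents who just met have thresholds for their good within $\delta$ of each other. Thus (2.4) gives
$$-Cg\le G(b,a)\le\delta|a-b|-c|a-b|^2,$$
so that $|a-b|\le C(\sqrt g+\delta)$. The gap of type $l+1$ at $y$ is at most $\delta+C|b-y|$. Consequently $\gamma_{l+1}\le C(\gamma_l+\sqrt g+\delta)$. Induction over the boundedly many types, followed by connectedness, proves (3.6).

By (2.7), $cg\le D(y)-D(x^{t+1})$. With (3.6) and Theorem 1(b), this provides $C_1>1$ such that
$$D(y)\le C_1[D(y)-D(x^{t+1})+\delta^2].$$
Take $\rho=(1-1/C_1)^{1/2}$. Then $D(x^{t+1})\le\rho^2D(y)+\delta^2$, and (3.5) gives
$$\sqrt{D(x^{t+1})}\le\rho\sqrt{D(x^t)}+C(\eta_t+\delta_t).$$
Iterating proves (3.2).

*Rule B.* Here (3.2) is immediate. For (3.3), write $\lambda_i,p_{ij},P_j$ for the values at $x$, and let $d_{ij}=P_j-p_{ij}\ge0$. Let $R$ be the largest distance from $x$ of an allocation in the session, including $y^t$, and put $\omega=R+\varepsilon$. With $L$ a Lipschitz constant for the thresholds, let
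$$N_i=\{j\mid d_{ij}>(2L+1)\omega\}.$$
For $j\in N_i$ we have $x_{ij}=0$, because $d_{ij}>\Delta(x)$. We also have $x^{t+1}_{ij}=0$, because the corresponding gap at $x^{t+1}$ still exceeds $\delta$. By (2.3),
$$u_i(y_i^t)-u_i(x_i)\ge\eta F_i(x)-\eta\lambda_i\sum\nolimits_{j\in N_i}d_{ij}e_{ij}-C\eta\omega.\tag{3.7}$$

Let $w$ be any allocation in the session. By the time it is reached, agent $i$ has sold at least $\max\{\eta e_{ij}-w_{ij},0\}$ units of each good $j\in N_i$, a quantity between $0$ and $C\eta$. Throughout each such sale, the price exceeds the seller's current threshold by at least $d_{ij}-2LR-\delta>0$. Each unit sold thus brings a gain in utility that is positive and at least $\lambda_id_{ij}-C\omega$. The agent's other transactions bring no loss. Adding these gains to (3.7), we get
$$u_i(w_i)-u_i(x_i)\ge\eta F_i(x)-\lambda_i\sum\nolimits_{j\in N_i}d_{ij}w_{ij}-C\eta\omega.\tag{3.8}$$

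Put $W=\sum_i\sum_{j\in N_i}d_{ij}w_{ij}$. From (3.8) and (2.2) on one side and (2.4) on the other,
$$-W-C\eta\omega\le G(x,w)\le-W+C\Delta(x)|w-x|-c|w-x|^2.$$
Choosing $w$ at distance $R$ from $x$ gives $R^2\le C\varepsilon(R+\varepsilon)$, and hence $\omega\le C\varepsilon$. Now (3.8) with $w=x^{t+1}$ is (3.3). ∎

## 4. Evolving from one equilibrium to the next

Theorem 2 gives each agent only a lower bound. But these bounds together use up what the economy has to offer, so nobody can get appreciably more. The holdings are thereby forced to follow the equation
$$\frac d{d\tau}u_i(z_i(\tau))=F_i(z(\tau))\quad\text{for all }i,\qquad z(\tau)\in M,\tag{4.1}$$
where $\tau$ measures cumulative turnover.

A solution is Lipschitz by Theorem 1(a), and $\dot z_{ij}=0$ almost everywhere on the set where $z_{ij}=0$. So (4.1) says that, for almost every $\tau$,
$$P(z)\cdot[\dot z_i-(e_i-z_i)]=0.$$
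The expression in brackets is agent $i$'s flow of net purchases. It has zero value at the current prices, which is the budget constraint of a price taker.

Write $z^t=\widehat{x^t}$ and $D_t=D(x^t)$, and recall that $|x^t-z^t|\le C\Delta(x^t)$.

**Theorem 3** (emergence of price taking). *Assume either trading rule.*

(a) *There is a constant $C_0$ such that*
$$u(z^{t+1})=u(z^t)+\eta_tF(z^t)+r^t,\qquad|r^t|\le C_0(D_t-D_{t+1})+C\eta_t\varepsilon_t.\tag{4.2}$$

(b) *From each point of $M$, equation (4.1) has exactly one solution on $[0,\infty)$. If $\eta_t=\eta$ and $\delta_t=\delta$ for all $t$, the solution with $z(0)=z^0$ satisfies*
$$|x^t-z(\eta t)|\le C\exp(C\eta t)\,[\Delta(x^0)+\eta+\delta].\tag{4.3}$$

**Proof.** By (3.3) and the Lipschitz property of $F$, there is $C_2$ such that
$$b_i=u_i(x_i^{t+1})-u_i(x_i^t)-\eta_tF_i(z^t)+C_2\eta_t\varepsilon_t\ge0\quad\text{for all }i.$$
Put $Q=D_t-D_{t+1}+C_2\eta_t\varepsilon_t$. Theorem 1(c) gives $\sum_i\theta_i(x^t)b_i\le Q$, so $0\le b_i\le CQ$. By Theorem 1(b), $r_i^t=b_i-Q$. Hence $|r^t|\le C_0Q$, which is (a).

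By Theorem 1(a), $f(u(z))=F(z)$ defines a Lipschitz mapping $f$ on $u(M)$. Extend it to a bounded Lipschitz mapping on $\mathbb R^m$, and let $v$ be the unique solution of $\dot v=f(v)$ with $v(0)=u(z^0)$. By (4.2), the errors $a_t=|u(z^t)-v(\eta t)|$ satisfy
$$a_0=0,\qquad a_{t+1}\le(1+C\eta)a_t+|r^t|+C\eta^2.$$
Put $\bar\varepsilon=\Delta(x^0)+\eta+\delta$. Then $D_0\le C\bar\varepsilon$, and $\varepsilon_t\le C\bar\varepsilon$ by (3.2). The bound in (4.2) telescopes to $\sum_{\nu<t}|r^\nu|\le C(1+\eta t)\bar\varepsilon$. Therefore
$$a_t\le C\exp(C\eta t)\,\bar\varepsilon.\tag{4.4}$$

Apply this to sessions under rule B with $\delta=\eta$, starting at any given point of $M$, and let $\eta\to0$. It shows that the solution $v$ from that point stays in the closed set $u(M)$. This gives existence and uniqueness for (4.1). Theorem 1(a) then converts (4.4) into (4.3). ∎

By (3.2), $\Delta(x^t)\le C(\eta+\delta)$ after a number of periods of order $\log(1/\eta)$. If the clock is restarted then, the bracket in (4.3) is of order $\eta+\delta$. In the limit, bargaining decides only the point of $M$ at which the motion starts.

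The rest points of (4.1) are the Walras allocations. Their existence is classical, and it also follows from what has been proved. For $h>0$, the mapping that takes $x\in K$ to the value at time $h$ of the solution starting at $\hat x$ is continuous, so it has a fixed point $z_h\in M$. The integral of $F$ over the corresponding closed path vanishes, so $|F(z_h)|\le Ch$. Any cluster point as $h\to0$ is a Walras allocation.

To obtain exact limits, we let turnover and tolerance diminish:
$$\eta_t\to0,\qquad\delta_t\to0,\qquad\sum\nolimits_t\eta_t=\infty.\tag{4.5}$$

**Theorem 4** (only Walras allocations can last). *Assume either trading rule.*

(a) *With constant $\eta$ and $\delta$, budgets nearly balance on average:*
$$\Big|\frac1T\sum\nolimits_{t<T}F(x^t)\Big|\le C\Big(\frac1{\eta T}+\eta+\delta\Big).$$
*If $x^t$ converges to $\bar x$, then $\Delta(\bar x)+|F(\bar x)|\le C(\eta+\delta)$.*

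(b) *Under (4.5), if $x^t$ converges, its limit is a Walras allocation.*

(c) *Under (4.5) with $m=2$, every cluster point of $x^t$ is a Walras allocation.*

**Proof.** Summing (4.2), and using the boundedness of $u$ and $D$, gives
$$\Big|\sum\nolimits_{t<T}\eta_tF(x^t)\Big|\le C+C\sum\nolimits_{t<T}\eta_t\varepsilon_t.\tag{4.6}$$
With constant parameters, (3.2) gives $\varepsilon_t\le C(\rho^t+\eta+\delta)$. This and the lower semicontinuity of $\Delta$ prove (a). Under (4.5), (3.2) gives $\varepsilon_t\to0$, so all cluster points lie in $M$. Dividing (4.6) by $\sum_{t<T}\eta_t$ proves (b).

For (c), Theorem 1(a) shows that two different points of $M$ cannot give agent 1 the same utility. Hence $F_1$ is a continuous function of $u_1$ on the compact set $M$. Suppose that a cluster point $\bar x$ is not Walrasian. By (2.2) we can number the agents so that $F_1(\bar x)>0$. Put $\bar a=u_1(\bar x_1)$ and $a_t=u_1(z_1^t)-C_0D_t$. Since $D_t\to0$, the number $\bar a$ is a cluster point of $a_t$. By (4.2),
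$$a_{t+1}-a_t\to0,\qquad a_{t+1}-a_t\ge\eta_t[F_1(z^t)-C\varepsilon_t].$$
So there is $\beta>0$ such that, for large $t$, the steps are shorter than $\beta$, and $a_{t+1}\ge a_t+\beta\eta_t$ whenever $|a_t-\bar a|\le2\beta$. After a late visit near $\bar a$, the sequence must rise above $\bar a+2\beta$, and it can never again fall below $\bar a+\beta$. This is a contradiction. ∎

## 5. Convergence to the Walras allocation

With more than two agents, convergence needs a condition on the economy, as Example 3 will show. Either of the following suffices. In both, $u_i$ may be any representation of the preferences that meets the assumptions of Section 2, with a negative definite hessian.

**Substitution condition.** *For each $i$, the function $\zeta\mapsto u_i(\exp\zeta_0,\dots,\exp\zeta_n)$ is convex.*

**Proportionality condition.** *For each $i$, $u_i=\log h_i$ with $h_i$ positively homogeneous of degree one, and $e_i=\alpha_is$ for a number $\alpha_i>0$.*

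The substitution condition holds for Cobb-Douglas preferences, written as $\sum_j\beta_{ij}\log x_{ij}$. For additively separable utility it says that relative risk aversion in each good is at most one. It is preserved by sums. For instance, one can add to a Cobb-Douglas term the logarithm of any nested CES function whose elasticities of substitution are all at least one. The proportionality condition, on the other hand, permits arbitrarily strong complementarity.

**Theorem 5** (global convergence). *Under the substitution condition or the proportionality condition there is exactly one Walras allocation $x^*$, with prices $p^*=P(x^*)$. From any $x^0\in K$, under either trading rule with constant $\eta$ and $\delta$,*
$$|x^t-x^*|+|P(x^t)-p^*|\le C\,[\exp(-\eta t/2)+\eta+\delta].\tag{5.1}$$
*Under (4.5) instead, $x^t\to x^*$ and $P(x^t)\to p^*$.*

**Proof.** Fix a Walras allocation $x^*$, and put $\lambda_i^*=\lambda_i(x_i^*)$ and $V(z)=-G(x^*,z)$. By Theorem 1(a), $V(z)$ lies between two positive multiples of $|z-x^*|^2$ for $z\in M$. We first prove that
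$$V(z)\le\sum\nolimits_iF_i(z)/\lambda_i^*\qquad\text{for all }z\in M,\tag{5.2}$$
which in particular gives uniqueness. Write $\lambda_i$ and $P$ for the values at $z$.

Under the substitution condition, put
$$q_{ij}=\frac{\lambda_iP_j}{\lambda_i^*p_j^*},\qquad w_{ij}=\frac{x^*_{ij}}{q_{ij}}.$$
Then $w_i\in X_i$. Concavity and the first-order conditions at $z_i$ give
$$u_i(w_i)-u_i(z_i)\le\lambda_iP\cdot(w_i-z_i)=\lambda_i^*\,p^*\cdot x_i^*-\lambda_iP\cdot z_i.$$
The function $\zeta\mapsto u_i((x^*_{ij}\exp\zeta_j)_j)$ is convex, by continuity even if some $x^*_{ij}$ vanish. Its partial derivatives at $0$ are $\lambda_i^*p_j^*x^*_{ij}$. Hence
$$u_i(w_i)-u_i(x_i^*)\ge-\lambda_i^*\sum\nolimits_jp_j^*x_{ij}^*\log q_{ij}.$$
Subtracting, dividing by $\lambda_i^*$ and summing, we obtain
$$V(z)\le\sum\nolimits_{i,j}p_j^*x_{ij}^*(1+\log q_{ij})-\sum\nolimits_i\frac{\lambda_i}{\lambda_i^*}P\cdot z_i.\tag{5.3}$$
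Now $1+\log q_{ij}$ is a function of $i$ plus a function of $j$. The arrays $p_j^*x_{ij}^*$ and $p_j^*e_{ij}$ have the same row sums by the budget equations, and the same column sums by market clearing. We can therefore replace $x_{ij}^*$ by $e_{ij}$ in (5.3). Since $1+\log q\le q$, the first sum is at most $\sum_i(\lambda_i/\lambda_i^*)P\cdot e_i$. This proves (5.2).

Under the proportionality condition, let $b_i=P\cdot z_i/P\cdot s$ and $b_i'=P\cdot x_i^*/P\cdot s$. Euler's identity gives $\lambda_iP\cdot z_i=1$, so $F_i(z)=\alpha_i/b_i-1$. Likewise $1/\lambda_i^*=\alpha_i\,p^*\cdot s$. Homogeneity and the optimality of $z_i$ at the prices $P$ give $h_i(x_i^*)/h_i(z_i)\le b_i'/b_i$. Using $\log q\le q-1$ and $\sum_ib_i'=\sum_i\alpha_i=1$, we get
$$\frac{V(z)}{p^*\cdot s}\le\sum\nolimits_i\alpha_i\log\frac{b_i'}{\alpha_i}+\sum\nolimits_i\alpha_i\log\frac{\alpha_i}{b_i}\le\sum\nolimits_i\alpha_iF_i(z),$$
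which is again (5.2).

We now apply (5.2) to the trading process. Put $V_t=V(z^t)$ and $d=u(z^{t+1})-u(z^t)=\eta_tF(z^t)+r^t$. Then
$$V_{t+1}-V_t=-G(z^t,z^{t+1})-\sum\nolimits_i\Big[\frac1{\lambda_i^*}-\frac1{\lambda_i(z_i^t)}\Big]d_i.$$
The first term is at most $C|d|^2$ by Theorem 1(a). The brackets and $F(z^t)$ are bounded in size by $C\sqrt{V_t}$, being Lipschitz functions of $z^t$ that vanish at $x^*$. By (2.2) and (5.2), it follows that
$$V_{t+1}\le(1-\eta_t)V_t+C\sqrt{V_t}\,|r^t|+C\eta_t^2V_t+C|r^t|^2.$$
Since $V_t$ is bounded and $\eta_t\le1$, there is $C_3$ for which the right side is at most
$$\big[(1-\eta_t/2)\sqrt{V_t}+C_3(|r^t|+\eta_t^2)\big]^2.$$
Define $\Phi_t=\sqrt{V_t}+C_3C_0D_t$. From (4.2) and $D_t\le C\varepsilon_t$ we conclude that
$$\Phi_{t+1}\le(1-\eta_t/2)\Phi_t+C\eta_t\varepsilon_t,\qquad|x^t-x^*|\le C[\Phi_t+\Delta(x^t)].\tag{5.4}$$

With constant parameters, $\varepsilon_t\le C(\rho^t+\eta+\delta)$, and (5.4) gives
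$$|x^t-x^*|\le C[\exp(-\eta t/2)+\rho^t+\eta+\delta].$$
If $\eta\le2\log(1/\rho)$, then $\rho^t\le\exp(-\eta t/2)$, and otherwise $\rho^t\le C\eta$. As $P$ is Lipschitz, (5.1) follows. Under (4.5) we have $\varepsilon_t\to0$, and (5.4) gives $\Phi_t\to0$. ∎

Inequality (5.3) is akin to the logarithmic inequality of Cheung, Cole and Tao [3, Lemma 13], and logarithms of prices play a related role in Jain's convex program [13].

Under rule A, Theorem 5 gives accuracy $\epsilon$ after a number of periods of order $\epsilon^{-1}\log(1/\epsilon)$, each with only $n(m-1)$ meetings. For homothetic preferences it also applies to a single exchange in which nothing is consumed and no trade is undone.

**Corollary** (trading in installments). *Suppose that preferences are homothetic and that one of the conditions of Theorem 5 holds. Let each agent start with nothing and receive $e_i/N$ on each of $N$ occasions. After each delivery, let the agents trade their accumulated holdings in a session with tolerance $\delta$, under either rule. Then the final holdings lie within $C(N^{-1/2}+\delta)$ of $x^*$.*

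**Proof.** Let $x^t$ be the holdings after session $t+1$, multiplied by $N/(t+1)$. This scaling affects neither thresholds, sale prices nor the voluntariness of trades. So $x^0\in K$, and the sequence follows the process of Section 3 with $\eta_t=1/(t+2)$. By (3.2), $\varepsilon_t\le C(\eta_t+\delta)$. Moreover
$$\prod\nolimits_{\nu<l<t}(1-\eta_l/2)\le\Big(\frac{\nu+3}{t+2}\Big)^{1/2},\qquad\sum\nolimits_\nu\eta_\nu^2(\nu+3)^{1/2}<\infty.$$
Iterating (5.4) gives $|x^t-x^*|\le C[(t+2)^{-1/2}+\delta]$. Take $t=N-1$. ∎

**Local convergence.** Suppose now that all goods are essential, and let $x^*$ be any Walras allocation. For the nonmonetary goods and their money prices, let $S$ be the sum of the agents' Slutsky matrices at $x^*$, and let $A$ be the Jacobian of aggregate excess demand. The matrix $S$ is symmetric and negative definite. Tâtonnement is governed locally by $A$, whereas trading turns out to be governed by $-S^{-1}A$.

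**Theorem 6** (local convergence). *Let all goods be essential, and suppose that the eigenvalues of $-S^{-1}A$ have negative real parts. This holds in particular if $A+A^T$ is negative definite. Then there is $\kappa>0$ such that, under either rule with constant $\eta$ and $\delta$,*
$$|x^t-x^*|\le C[\exp(-\kappa\eta t)+\eta+\delta]$$
*whenever $|x^0-x^*|$, $\eta$ and $\delta$ are small enough. Here the constants may also depend on $x^*$.*

It is classical that $A+A^T$ is negative definite at an equilibrium where all goods are strict gross substitutes.

**Proof.** Let $H_i(p,v_i)$ be agent $i$'s compensated demand at prices $p$, with $p_0=1$, and utility level $v_i$. It is continuously differentiable near $(p^*,v_i^*)$, where $v^*=u(x^*)$. Since $S$ is invertible, the equations $\sum_iH_{ij}(p,v_i)=s_j$ for $j\ne0$ determine $p=p(v)$ locally. Define
$$f_i(v)=\lambda_i(H_i)\;p(v)\cdot(e_i-H_i),\qquad\text{where }H_i=H_i(p(v),v_i).\tag{5.5}$$
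This mapping is continuously differentiable near $v^*$, and $f(u(z))=F(z)$ for $z\in M$ near $x^*$.

Let $B$ and $Z$ be the $n\times m$ matrices whose $i$th columns are, respectively, the income derivative of agent $i$'s demand and the net trade $x_i^*-e_i$, both in the nonmonetary goods. The Slutsky equation reads $A=S-BZ^T$. In the coordinates $w_i=(v_i-v_i^*)/\lambda_i(x_i^*)$, the derivative of $p(v)$ at $v^*$ is $-S^{-1}B$. By Shephard's lemma, the differential of $p\cdot(e_i-H_i)$ there is $-(x_i^*-e_i)\cdot dp-dw_i$. So the linearization of $\dot v=f(v)$ is
$$\dot w=(-I+Z^TS^{-1}B)\,w.\tag{5.6}$$
The matrices $Z^TS^{-1}B$ and $S^{-1}BZ^T=I-S^{-1}A$ have the same nonzero eigenvalues. Apart from $-1$, the eigenvalues in (5.6) are therefore those of $-S^{-1}A$.

By hypothesis they all have negative real parts. There are then $\kappa>0$ and an inner-product norm such that
$$\|v+\eta f(v)-v^*\|\le(1-\kappa\eta)\|v-v^*\|$$
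for $v$ near $v^*$ and small $\eta$. Choose $C_4$ with $\|\cdot\|\le C_4|\cdot|$, and put $\Phi_t=\|u(z^t)-v^*\|+C_4C_0D_t$. As long as $\Phi_t$ is small, (4.2) gives
$$\Phi_{t+1}\le(1-\kappa\eta)\Phi_t+C\eta\varepsilon_t.$$
Both $\Phi_0$ and all the $\varepsilon_t$ are at most $C(|x^0-x^*|+\eta+\delta)$, so $\Phi_t$ stays small by induction. The estimate follows as in Theorem 5.

Finally, if $Aq=-\mu Sq$ with $q\ne0$, then $\operatorname{Re}\mu=\operatorname{Re}(\bar q^TAq)/(-\bar q^TSq)$. This is negative when $A+A^T$ is negative definite. ∎

## 6. Examples and limitations

The first example shows why a restriction on prices is needed when some goods are inessential. An agent who has no wish to keep its own product earns a surplus of order $\eta$ on selling it, and the division of that surplus continues to matter.

**Example 1.** *There are two agents and one inessential good besides money, with*
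$$u_1=\log x_{10}+\tfrac14\log(1+x_{11}),\qquad u_2=\log x_{20}+2\log(1+x_{21}),$$
*and endowments $e_1=(1,1)$, $e_2=(3,0)$.*

The substitution condition holds. The Walras price is $3/2$, with $x_1^*=(5/2,0)$ and $x_2^*=(3/2,1)$. Consider instead $x_1=(3/2,0)$ and $x_2=(5/2,1)$, where the thresholds are $3/8$ and $5/2$, so that $\Delta(x)=0$. After turnover at any rate $\eta$, a sale of $\eta$ units at the price $1/2$ restores $x$. The price still lies strictly between the two thresholds at the end of this sale, so by concavity both agents gain from it. The allocation $x$ can thus persist forever, with every part of rule B obeyed except the requirement to sell near the best bid.

The other two examples belong to one cyclic family, in the spirit of Scarf [19]. Let $m=n+1$, and index agents and goods modulo $m$. Take probability vectors $a,b$ with positive components, let $e_{ij}=b_{j-i}$, and let
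$$u_i(x_i)=-\sum\nolimits_ja_{j-i}^{1/\sigma}x_{ij}^{1-1/\sigma}\quad(0<\sigma<1),\qquad u_i(x_i)=\sum\nolimits_ja_{j-i}\log x_{ij}\quad(\sigma=1).$$
There is a Walras equilibrium with all prices equal to $1$ and $x^*_{ij}=a_{j-i}$. In terms of the matrices $X=(x^*_{ij})$ and $E=(e_{ij})$, the Slutsky sum and the Jacobian for all $m$ goods are
$$\tilde S=-\sigma(I-X^TX),\qquad\tilde A=\tilde S-X^T(X-E).$$
Both are circulant and annihilate constant vectors. Hence $-S^{-1}A$ has, for each $m$th root of unity $\chi\ne1$, the eigenvalue
$$\mu=-1+\frac{\bar\alpha(\beta-\alpha)}{\sigma(1-|\alpha|^2)},\qquad\text{where }\alpha=\sum\nolimits_la_l\chi^l,\quad\beta=\sum\nolimits_lb_l\chi^l.\tag{6.1}$$

**Example 2.** *Take $m=2$ and $\sigma=1$, with $0<\alpha<\beta<1$.*

Near $x^*$ the set $M$ is a curve, along which the solutions of (4.1) decay at the rate $|\mu|$. Letting $\beta\to1$ and then $\alpha\to1$ in (6.1) gives $\mu\to-1/2$. By Theorem 3, any exponent valid in (5.1) is also valid for (4.1). So *the number $1/2$ in (5.1) cannot be replaced by a larger one valid for all Cobb-Douglas economies.*

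The term $\eta$ in (5.1) is needed as well. Let $\delta=0$, and let agent 2 take the whole gain in every meeting. By (2.3),
$$u_1(x_1^{t+1})-u_1(x_1^t)\le C\eta|x^t-x^*|-c\eta^2|e_1-x_1^t|^2.$$
Since $u_1$ is bounded on $K$ and $e_1\ne x_1^*$, this forces $\limsup_t|x^t-x^*|\ge c\eta$.

**Example 3.** *Take $m=3$, $a=(\frac12,\frac13,\frac16)$ and $b=(\frac23,\frac16,\frac16)$.*

Here $\alpha=\frac14\pm\frac{\sqrt3}{12}\mathrm i$ and $\beta=\frac12$, so
$$\mu=-1+\frac{1\mp\sqrt3\,\mathrm i}{22\,\sigma}.$$
At $\sigma=1/22$ this simple pair crosses the imaginary axis at nonzero speed and away from $0$. The third eigenvalue in (5.6) is $-1$, and the mapping (5.5) is analytic in $(v,\sigma)$. Under these conditions Hopf's theorem [16] provides nonconstant periodic solutions of $\dot v=f(v)$ arbitrarily near $v^*$, for values of $\sigma$ arbitrarily near $1/22$.

These solutions come from feasible allocations. Indeed, the unallocated money $Y=s_0-\sum_iH_{i0}=p\cdot(s-\sum_iH_i)$ satisfies $\dot Y=-\sum_if_i/\lambda_i=-Y$, by Shephard's lemma and the definition of $p(v)$. It must therefore vanish on a periodic solution. Every agent strictly prefers $x_i^*$ to $e_i$, so the allocations lie in $K$, and hence in $M$. Thus *equation (4.1) can cycle*. By Theorem 3, trading that starts on such a cycle follows it for any prescribed number of turns when $\eta$ and $\delta$ are small enough.

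**Concluding comments.** The constants $C$ depend on the economy, and we make no claim that they are polynomial in its size. We have not determined whether global convergence extends to all preferences with gross substitutes. Finally, the agents may bargain as hard as they like, but they are assumed to complete the profitable trades that the rules call for. An agent who declined such trades in order to influence later prices would fall outside the model.
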